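# When Does the Choice of Subgradient Matter? Small-Stepsize Analysis of a Self-Adaptive Inertial Extragradient Method for Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subgradient extragradient method for equilibrium problems builds a half-space from a subgradient of the bifunction. The usual convergence proof needs a subgradient that certifies optimality in the preceding subproblem, whereas the self-adaptive inertial method of Bantaojai et al. is stated with an arbitrary one. In this article, we ask when the choice matters. We consider bifunctions $f(x,y)=\langle Kx,y-x\rangle+g(y)-g(x)$, with $K$ monotone and Lipschitz continuous and $g$ convex and continuous. For $Kx=Mx+c$ on $\mathbb R^d$, small stepsizes and nonincreasing inertial tolerances, we give a complete answer. With $Z=\ker(M+M^\top)$, the method converges on every solvable problem with matrix $M$, under every choice of subgradients, if and only if $MZ=\{0\}$ or $\dim Z\le1$. For every other monotone matrix and every small stepsize, some problem has a run that stays away from its unique solution. Under the same restrictions on the parameters, both convergent cases extend to nonlinear operators in Hilbert space. Convergence is weak if $K$ is angle-bounded, and strong if $K$ is strongly monotone apart from one direction.

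**Keywords:** equilibrium problems; subgradient extragradient method; mixed variational inequalities; angle-bounded operator; weak convergence

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex. The *equilibrium problem* [2] for a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ asks for a point

$$u^*\in\mathcal C\quad\text{with}\quad f(u^*,y)\ge0,\ \ \forall y\in\mathcal C. \tag{1}$$

Its solution set is written $EP(f,\mathcal C)$. We study the basic nonsmooth case, the *mixed variational inequality*

$$f(x,y)=\langle Kx,y-x\rangle+g(y)-g(x). \tag{2}$$

It includes composite convex minimization and Nash–Cournot models with nonsmooth costs.

Tran et al. [3] adapted the extragradient method of Korpelevich [4] to (1), with two minimizations over $\mathcal C$ per iteration. Following Censor, Gibali and Reich [5], Hieu [6] moved the second minimization to a half-space. Bantaojai et al. [1] combined this device with the stepsize rule of [7] and the inertial rule of [8]. From an extrapolated point $\eta_n$, their method computes

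$$\begin{cases}v_n=\arg\min\{\lambda_nf(\eta_n,y)+\frac12\|\eta_n-y\|^2:y\in\mathcal C\},\\ \mathcal H_n=\{z:\langle\eta_n-\lambda_n\omega_n-v_n,z-v_n\rangle\le0\},\qquad\omega_n\in\partial_2f(\eta_n,v_n),\\ u_{n+1}=\arg\min\{\lambda_nf(v_n,y)+\frac12\|\eta_n-y\|^2:y\in\mathcal H_n\},\end{cases} \tag{3}$$

where $\partial_2$ is the subdifferential in the second argument.

The analysis in [1] uses the inclusion $\mathcal C\subset\mathcal H_n$. This holds exactly when

$$\eta_n-\lambda_n\omega_n-v_n\in N_{\mathcal C}(v_n), \tag{4}$$

where $N_{\mathcal C}$ is the normal cone. Some subgradient satisfies (4), and Yang and Liu [9], for example, require that one be used. If $f(x,\cdot)$ is differentiable, as in the applications and experiments of [1], there is nothing to choose. At a kink, however, (4) calls for dual information about the first subproblem, which an ordinary subgradient routine does not have. This suggests a question:

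*For which problems does the method converge whatever subgradient is used?*

We have not found this question in the literature. The closest results concern inexact proximal point methods with summable errors [10] or with relative errors followed by an extragradient correction [11,12]. They do not settle it. An arbitrary subgradient produces errors that are not known in advance to be summable, and it can spoil the correction.

Our results are as follows.

(i) Let $K$ be Lipschitz continuous and angle-bounded, and let the inertial tolerances be nonincreasing. For small $\lambda_0$, every run on a solvable problem converges weakly to a solution (Theorem 1).

(ii) Let $K$ be Lipschitz continuous and strongly monotone apart from one direction. For small $\lambda_0$, every run on a solvable problem converges strongly to a solution (Theorem 2).

(iii) For monotone affine operators on $\mathbb R^d$, these are the only two cases in which small stepsizes guarantee convergence (Theorem 3).

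In particular, Theorem 1 of [1] is false if (4) is not imposed. It fails in the plane even for the subgradient of least norm.

Section 2 collects the tools, and Section 3 proves (i) and (ii). Section 4 constructs two divergent examples. Section 5 derives the classification (iii), and Section 6 applies the results to standard models.

## 2. Background

We assume that $f$ has the form (2) and that the following conditions hold:

(A1) $K:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, with $L>0$;

(A2) $g:\mathcal H\to\mathbb R$ is convex and continuous;

(A3) $EP(f,\mathcal C)\neq\emptyset$.

Then $A:=K+\partial g+N_{\mathcal C}$ is maximal monotone [13], and $EP(f,\mathcal C)=A^{-1}(0)$. Moreover,

$$f(x,z)-f(x,y)-f(y,z)=\langle Kx-Ky,z-y\rangle\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big). \tag{5}$$

In finite dimensions, $f$ therefore satisfies all the hypotheses (f1)–(f4) of [1].

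A monotone operator $T$ is *angle-bounded* [14,15] with constant $\kappa\ge1$ if

$$\langle a_1-a_2,x_2-x_3\rangle\le\kappa\langle a_1-a_3,x_1-x_3\rangle\quad\text{whenever }a_i\in Tx_i. \tag{6}$$

For $\kappa=1$ this is 3-cyclic monotonicity, so subdifferentials of convex functions are angle-bounded. Adding inequalities shows that $A$ satisfies (6) whenever $K$ does.

The operator $K$ is *$\nu$-cocoercive* if $\langle Kx-Ky,x-y\rangle\ge\nu\|Kx-Ky\|^2$ for all $x,y$. An angle-bounded $K$ satisfying (A1) is cocoercive with $\nu=1/(4\kappa L)$. To see this, take $x_2=x_3+(Kx_1-Kx_3)/(2L)$ in (6).

**Lemma 1** ([10], Theorem 1). *Let $T$ be maximal monotone with a zero, and let $\inf_n\lambda_n>0$. If $\sum_n\|x_n-(I+\lambda_nT)^{-1}x_{n-1}\|<\infty$, then $\{x_n\}$ converges weakly to a zero of $T$.*

**Lemma 2** ([13], Theorem 3.1). *Let $T$ be maximal monotone and $a\in Ty_0$. There is a Lipschitz curve $y:[0,\infty)\to\mathcal H$ with $y(0)=y_0$ whose right derivative $-b(t)$ exists everywhere and is right-continuous. It satisfies $b(t)\in Ty(t)$ and $\|b(t)\|\le\|a\|$.*

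The next estimate is classical for subdifferentials. We include a proof of the form that we need.

**Lemma 3.** *In Lemma 2, suppose that $T$ satisfies (6) and $0\in Tu^*$. Then*

$$\int_0^\infty\|b(t)\|^2dt\le2\kappa\|y_0-u^*\|\,\|a\|.$$

**Proof.** Fix $\tau>0$. For $h>0$, put

$$w_h(t)=\langle b(t+h),y(t)-y(t+h)\rangle,\qquad W(h)=\frac1h\int_0^\tau w_h(t)\,dt.$$

Then $|w_h|\le h\|a\|^2$, and $W(h)\to\int_0^\tau\|b\|^2$ as $h\to0$ by dominated convergence. By (6), for almost every $t$,

$$\begin{aligned}w_h(t)+w_h(t+h)-w_{2h}(t)&=\langle b(t+2h)-b(t+h),y(t+h)-y(t)\rangle\\&\le-\frac\kappa2\frac d{dt}\|y(t+2h)-y(t)\|^2.\end{aligned}$$

The integral of the right side over $[0,\tau]$ is at most $2\kappa h^2\|a\|^2$. The integrals of $w_h(t)$ and $w_h(t+h)$ differ by at most $2h^2\|a\|^2$. Hence

$$W(h)\le W(2h)+2\kappa h\|a\|^2.$$

Taking $(x_1,a_1)=(u^*,0)$ in (6) gives $w_h(t)\le\kappa\langle b(t),y(t)-u^*\rangle$, so $W(h)\le\kappa\|y_0-u^*\|^2/(2h)$. Summing the previous inequality over $h/2,h/4,\dots$, we obtain

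$$\int_0^\tau\|b\|^2\le\frac{\kappa\|y_0-u^*\|^2}{2h}+2\kappa h\|a\|^2.$$

Now take the infimum over $h$ and let $\tau\to\infty$. $\square$

**Lemma 4.** *The following hold for nonnegative sequences.*

(i) *If $x_0=0$ and $x_n^2+r_n\le(x_{n-1}+\alpha_n)^2+\beta_n$ for $1\le n\le k$, then $(\sum r_n)^{1/2}\le\sum\alpha_n+(\sum\beta_n)^{1/2}$, with sums over $1\le n\le k$.*

(ii) *If $x_{j+1}+r_j\le(1+\alpha_j)x_j+\beta_j$ for all $j$ and $\sum(\alpha_j+\beta_j)<\infty$, then $\sum r_j<\infty$.*

**Proof.** For (i), the numbers $z_n=(x_n^2+\sum_{i\le n}r_i)^{1/2}$ satisfy $z_n^2\le(z_{n-1}+\alpha_n)^2+\beta_n$. Induction gives $z_n\le\sum_{i\le n}\alpha_i+(\sum_{i\le n}\beta_i)^{1/2}$. For (ii), $\{x_j\}$ is bounded because $\prod(1+\alpha_j)<\infty$, and it remains to sum the inequalities. $\square$

## 3. Convergence Analysis for an Arbitrary Subgradient

We recall the method of [1], without condition (4). We omit its stopping test $\eta_n=v_n$, which is met only at a solution.

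---

**Algorithm 1** (the method of [1] with arbitrary subgradients)

**Initialization:** Take $u_{-1},u_0\in\mathcal C$, $\mu\in(0,1)$, $\lambda_0>0$, $\vartheta\in[0,1)$ and summable *inertial tolerances* $\epsilon_n\ge0$.

**Step 1:** Take $\vartheta_n\in[0,\vartheta]$ with $\vartheta_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put $\eta_n=u_n+\vartheta_n(u_n-u_{n-1})$.

**Step 2:** Compute $v_n$, $\mathcal H_n$ and $u_{n+1}$ by (3), with $\omega_n=K\eta_n+\xi_n$ for any $\xi_n\in\partial g(v_n)$.

**Step 3:** With $d_n=f(\eta_n,u_{n+1})-f(\eta_n,v_n)-f(v_n,u_{n+1})$, put

$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu(\|\eta_n-v_n\|^2+\|u_{n+1}-v_n\|^2)}{2d_n}\Big\}&\text{if }d_n>0,\\ \lambda_n&\text{otherwise.}\end{cases}$$

Increase $n$ and return to Step 1.

---

A *run* is a sequence produced by any admissible choices of $\vartheta_n$ and $\xi_n$.

**Remark 1.** By (5), as in [1, Lemma 5], $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_0,\mu/L\}$. In particular, the stepsize is constant if $\lambda_0L\le\mu$.

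The next lemma records what survives without (4). The vector $a_n$ below is the residual used in [11,12]. Put

$$a_n=\frac{\eta_n-v_n}{\lambda_n}-K\eta_n+Kv_n,\qquad\pi_n=\|K\eta_n-Kv_n\|,\qquad E_n=v_n+\lambda_na_n-v_{n-1}.$$

**Lemma 5.** *Every run satisfies $a_n\in Av_n$ and*

$$\|u_{n+1}-v_n\|\le\lambda_n\pi_n. \tag{7}$$

*For $n\ge1$, it also satisfies*

$$\|\eta_n-v_{n-1}\|\le\lambda_{n-1}\pi_{n-1}+\epsilon_n,\qquad\|E_n\|\le\lambda_{n-1}\pi_{n-1}+\lambda_n\pi_n+\epsilon_n, \tag{8}$$

$$\|a_n\|^2+\frac2{\lambda_n}\langle Kv_n-Kv_{n-1},v_n-v_{n-1}\rangle\le\|a_{n-1}\|^2+\frac{\|E_n\|^2}{\lambda_n^2}. \tag{9}$$

**Proof.** The inclusion is the optimality condition for $v_n$. Since $v_n\in\mathcal H_n$, the optimality condition for $u_{n+1}$ gives

$$-\lambda_nf(v_n,u_{n+1})\ge\langle u_{n+1}-\eta_n,u_{n+1}-v_n\rangle.$$

Since $\omega_n$ is a subgradient and $u_{n+1}\in\mathcal H_n$, we also have, as in [1],

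$$\lambda_n\big(f(\eta_n,u_{n+1})-f(\eta_n,v_n)\big)\ge\lambda_n\langle\omega_n,u_{n+1}-v_n\rangle\ge\langle\eta_n-v_n,u_{n+1}-v_n\rangle.$$

Adding these and using (5), we get

$$\|u_{n+1}-v_n\|^2\le\lambda_n\langle K\eta_n-Kv_n,u_{n+1}-v_n\rangle.$$

This proves (7). Then (8) follows from $\|\eta_n-u_n\|\le\epsilon_n$ and $E_n=\eta_n-v_{n-1}-\lambda_n(K\eta_n-Kv_n)$.

Finally, the monotonicity of $\partial g+N_{\mathcal C}$ gives

$$\begin{aligned}\langle Kv_n-Kv_{n-1},v_n-v_{n-1}\rangle&\le\langle a_n-a_{n-1},E_n-\lambda_na_n\rangle\\&=\frac{\lambda_n}2\big(\|a_{n-1}\|^2-\|a_n\|^2-\|a_n-a_{n-1}\|^2\big)+\langle a_n-a_{n-1},E_n\rangle.\end{aligned}$$

Young's inequality yields (9). $\square$

Thus $v_n=(I+\lambda_nA)^{-1}(v_{n-1}+E_n)$ is a proximal point sequence with errors. In each of the next two theorems, we show that the errors are summable.

**Theorem 1.** *Assume (A1)–(A3). Let $K$ be angle-bounded and $\nu$-cocoercive, let $\{\epsilon_n\}$ be nonincreasing, and let $\lambda_0\le\nu/200$. Then, in every run, $\{u_n\}$, $\{v_n\}$ and $\{\eta_n\}$ converge weakly to the same point of $EP(f,\mathcal C)$.*

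**Proof.** Fix a solution $u^*$. We consider only indices so large that $\lambda\le\lambda_n\le\lambda_{n-1}\le2\lambda$. The letter $\Gamma$ denotes constants that do not depend on the indices.

Since $K$ is $(1/\nu)$-Lipschitz continuous, (8) gives

$$\pi_n\le\frac{\pi_{n-1}}{200}+\frac{\epsilon_n}\nu+\|Kv_n-Kv_{n-1}\|.$$

Therefore the second term on the left of (9) is at least

$$400\|Kv_n-Kv_{n-1}\|^2\ge133\pi_n^2-\pi_{n-1}^2-\Gamma\epsilon_n^2.$$

By (8), the last term of (9) is at most $12\pi_{n-1}^2+12\pi_n^2+\Gamma\epsilon_n^2$. With $\Phi_n=\|a_n\|^2+13\pi_n^2$, it follows that

$$\Phi_n+100\pi_n^2\le\Phi_{n-1}+\Gamma\epsilon_n^2. \tag{10}$$

We now work on a block $k<n\le2k$, and unmarked sums run over this block. Set

$$\Psi_k=\sqrt{k\Phi_k},\qquad R_k=\|v_k-u^*\|,\qquad S_k=\sum\|E_n\|.$$

Summing (10) and using the monotonicity of $\{\epsilon_n\}$, we get $100\sum\pi_n^2\le\Phi_k+\Gamma k\epsilon_k^2$. The Cauchy–Schwarz inequality gives $\sum\pi_n\le\Psi_k/10+\Gamma k\epsilon_k$. Hence, by (8),

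$$S_k\le4\lambda\sum\pi_n+2\lambda\pi_k+k\epsilon_k\le\tfrac25\lambda\Psi_k+\Gamma k^{-1/2}\Psi_k+\Gamma k\epsilon_k. \tag{11}$$

Inequality (10) also gives $\Phi_{2k}\le\Phi_n+\Gamma k\epsilon_k^2$ throughout the block. Summing this, we obtain

$$\tfrac12\Psi_{2k}^2=k\Phi_{2k}\le\sum\|a_n\|^2+\Phi_k+\Gamma(k\epsilon_k)^2. \tag{12}$$

To estimate $\sum\|a_n\|^2$, we compare the run with the exact flow. Comparisons of this kind are standard for the implicit Euler scheme; see [16] for angle-bounded operators. Let $y$ and $b$ be given by Lemma 2 for $T=A$ and $y_0=v_k$. Put $t_k=0$ and $t_n=t_{n-1}+\lambda_n$. On $[t_{n-1},t_n]$, define

$$z(t)=v_n+(t_n-t)a_n.$$

This segment goes from $v_{n-1}+E_n$ to $v_n$. By the monotonicity of $A$, almost everywhere on the interval,

$$\frac d{dt}\|z-y\|^2=-2\langle a_n-b,z-y\rangle\le-2(t_n-t)\langle a_n-b,a_n\rangle\le(t_n-t)\big(\|b\|^2-\|a_n\|^2\big).$$

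With $x_n=\|v_n-y(t_n)\|$, integration gives

$$x_n^2+\tfrac12\lambda^2\|a_n\|^2\le(x_{n-1}+\|E_n\|)^2+\lambda_0\int_{t_{n-1}}^{t_n}\|b\|^2.$$

Since $x_k=0$, Lemma 4(i) and Lemma 3 imply

$$\frac\lambda{\sqrt2}\Big(\sum\|a_n\|^2\Big)^{1/2}\le S_k+\big(2\kappa\lambda_0R_k\|a_k\|\big)^{1/2}\le S_k+\Gamma k^{-1/4}(R_k+\Psi_k). \tag{13}$$

Combining (11)–(13), we find

$$\Psi_{2k}\le\tfrac45\Psi_k+\Gamma k^{-1/4}(R_k+\Psi_k)+\Gamma k\epsilon_k.$$

Resolvents are nonexpansive and fix $u^*$, so $R_{2k}\le R_k+S_k$. Consequently, $U_k=\Psi_k+R_k/(4\lambda)$ satisfies

$$U_{2k}+\tfrac1{10}\Psi_k\le(1+\Gamma k^{-1/4})U_k+\Gamma k\epsilon_k.$$

Take $k=2^j$. Cauchy's condensation test gives $\sum_j2^j\epsilon_{2^j}<\infty$, so $\sum_j\Psi_{2^j}<\infty$ by Lemma 4(ii). Then (11) shows that $\sum_{n\ge1}\|E_n\|<\infty$.

By Lemma 1, $\{v_n\}$ converges weakly to a solution. Finally, $\pi_n\to0$ by (10). Hence $u_{n+1}-v_n\to0$ by (7), while $\|\eta_n-u_n\|\le\epsilon_n\to0$. $\square$

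The second theorem requires neither cocoercivity nor monotonicity of $\{\epsilon_n\}$.

**Theorem 2.** *Assume (A1)–(A3). Let $Q$ be the orthogonal projection onto $h^\perp$ for a unit vector $h$, and suppose that, for some $\gamma\in(0,L]$,*

$$\langle Kx-Ky,x-y\rangle\ge\gamma\|Q(x-y)\|^2,\quad\forall x,y\in\mathcal H. \tag{14}$$

*If $\lambda_0\le10^{-4}\gamma/L^2$, then, in every run, $\{u_n\}$, $\{v_n\}$ and $\{\eta_n\}$ converge strongly to the same point of $EP(f,\mathcal C)$.*

**Proof.** Replacing $f$ by $f/L$ and $\lambda_n$ by $L\lambda_n$ leaves the iterates unchanged. After a translation, we may thus assume that $L=1$, $\gamma\le1$, $\lambda_0\le10^{-4}\gamma$ and $0\in A0$.

Put $\rho_n=\|a_n\|$. We have $\pi_n\le\|\eta_n-v_n\|\le\lambda_n(\rho_n+\pi_n)$. Since $\lambda_n\to\lambda$, it follows from this and (8) that, for large $n$,

$$\lambda_n\pi_n\le2\lambda^2\rho_n,\qquad\|E_n\|\le2\lambda^2(\rho_{n-1}+\rho_n)+\epsilon_n. \tag{15}$$

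Let $\chi_n=1$ if $\|Qa_n\|>\rho_n/2$, and $\chi_n=0$ otherwise. We show that, up to errors, the residual decreases in the first case and the distance to the solution decreases in the second.

Insert (14) into (9), and use $\|Q(v_n-v_{n-1})\|^2\ge\frac12\lambda_n^2\|Qa_n\|^2-\|E_n\|^2$ and $2\gamma\lambda_n\le1$. This gives

$$\rho_n^2+\gamma\lambda\|Qa_n\|^2\le\rho_{n-1}^2+2\|E_n\|^2/\lambda^2.$$

By (15),

$$\big(1+\tfrac14\chi_n\gamma\lambda-24\lambda^2\big)\rho_n^2\le(1+24\lambda^2)\rho_{n-1}^2+6\epsilon_n^2/\lambda^2.$$

We take square roots, using $\sqrt{1+x-y}\ge1+x/3-y$ for $x,y\in[0,1]$. Since $\gamma\lambda/12\ge50\lambda^2$, we obtain

$$\big(1+50\chi_n\lambda^2-24\lambda^2\big)\rho_n\le(1+12\lambda^2)\rho_{n-1}+3\epsilon_n/\lambda. \tag{16}$$

Next, we claim that

$$\|v_n+\lambda_na_n\|-\|v_n\|\ge50(1-\chi_n)\lambda^2\rho_n. \tag{17}$$

Because $0\in A0$, we have $\langle a_n,v_n\rangle\ge\gamma\|Qv_n\|^2\ge0$. This settles the cases $\chi_n=1$ and $\rho_n=0$. Otherwise, put $r=\lambda_n\rho_n>0$. The left side of (17) is at least

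$$\frac{2\lambda_n\langle a_n,v_n\rangle+r^2}{2\|v_n\|+r}. \tag{18}$$

If $\|Qv_n\|\le\|v_n\|/2$, splitting both vectors along $h$ and $h^\perp$ gives $|\langle a_n,v_n\rangle|\ge(\frac34-\frac14)\rho_n\|v_n\|$. The inner product is nonnegative, so (18) is at least $r/2$.

If $\|Qv_n\|>\|v_n\|/2$, the numerator of (18) is at least

$$\tfrac12\gamma\lambda_n\|v_n\|^2+r^2\ge\sqrt{\gamma\lambda_n}\,\|v_n\|r+\tfrac12r^2.$$

In both cases, (18) is at least $\frac12\sqrt{\gamma\lambda_n}\,r\ge50\lambda^2\rho_n$. This proves (17).

Now $\|v_n+\lambda_na_n\|\le\|v_{n-1}\|+\|E_n\|$. With $V_n=\|v_n\|+\rho_n$, Expressions (15)–(17) give

$$V_n+24\lambda^2\rho_n\le V_{n-1}+14\lambda^2\rho_{n-1}+(1+3/\lambda)\epsilon_n.$$

Hence $\sum_n\rho_n<\infty$, and then $\sum_n\|v_n-v_{n-1}\|<\infty$ by (15). So $\{v_n\}$ converges strongly. Its limit is a zero of $A$, since $a_n\to0$ and the graph of $A$ is closed. By (7) and (15), $\{u_n\}$ has the same limit, and so does $\{\eta_n\}$. $\square$

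## 4. Examples of Divergence

In both examples we take $\vartheta_n=0$, which is always admissible, and

$$0<\lambda_0L\le\min\{\mu,\tfrac12\}, \tag{19}$$

where $L$ is the norm of the linear part of $K$. By Remark 1, $\lambda_n=\lambda=\lambda_0$ for all $n$. We write $[t]_+=\max\{t,0\}$.

**Example 1.** *Identify $\mathcal C=\mathbb R^2$ with the complex plane. Let $Kz=mz$, where $\operatorname{Re}m\ge0$, $|m|=L$ and $|1-\lambda m|\ge1$. Let $g(z)=\frac3\lambda[\,|z|-1]_+$, and use the subgradient $\xi=3v/\lambda$ when $|v|=1$. Then $0$ is the only solution, but $1\le|u_0|\le3$ implies $1\le|u_n|\le3$ for all $n$.*

**Proof.** Every subgradient of $g$ at $z$ is a nonnegative multiple of $z$. Thus $0\in mz+\partial g(z)$ holds exactly when $z=0$.

Suppose that $1\le|u_n|\le3$, and put $y=(1-\lambda m)u_n$. Then $1\le|y|\le3\sqrt{5/4}<4$, so $v_n=y/|y|$. The normal vector of $\mathcal H_n$ is $(|y|-4)v_n$. Therefore

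$$\mathcal H_n=\{z:\langle v_n,z\rangle\ge1\},$$

and $|u_{n+1}|\ge1$. By (7), $|u_{n+1}|\le1+\frac12|u_n-v_n|\le3$. $\square$

**Remark 2.** The least-norm element of $\partial_2f(\eta_n,v_n)$ fails as well. Let $\lambda m=ib$ with $b>0$, and suppose that $1\le|u_n|<\sqrt{1+b^2}$. Rotate the plane so that $v_n=1$. Then $u_n=\alpha(1+ib)$ with $0<\alpha<1$, and

$$\lambda\,\partial_2f(u_n,v_n)=i\alpha b-\alpha b^2+[0,3].$$

The least-norm choice is $\lambda\omega_n=i\alpha b$, which gives $\mathcal H_n=\{\operatorname{Re}z\ge1\}$. On this half-plane, $u_{n+1}$ minimizes $3|z|+\frac12|z-\alpha+ib(1-\alpha)|^2$. Hence $\operatorname{Re}u_{n+1}=1$ and $|\operatorname{Im}u_{n+1}|<b$. So $1\le|u_{n+1}|<\sqrt{1+b^2}$, and the argument repeats.

The second example uses a different mechanism. The iterates rotate slowly in the feasible plane and meet a flat kink once per turn. The tilted half-space holds them on the kink slightly too long, which restores the distance lost during the turn.

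**Example 2.** *Let $\beta>0$, $s\ge0$ and*

$$M=\begin{pmatrix}0&-\beta&0\\ \beta&s&0\\0&0&0\end{pmatrix}. \tag{20}$$

*Under (19), there are a vector $c$, a plane $\mathcal C$ and a maximum $g$ of two affine functions with the following properties. For $Kx=Mx+c$, the only solution is $0$. Some run, in which each $\xi_n$ is the gradient of an active affine piece, satisfies $1\le\|u_n\|\le3$ for all $n$.*

**Proof.** Replacing $f$ by $\lambda f$, we may assume that $\lambda=1$ and $\beta,s\le\frac12$. Let $t>0$ be small and $\varsigma=\sqrt{1-t^2}$. All constants in the $O(\cdot)$ terms depend only on $\beta$ and $s$. We use the orthonormal coordinates

$$X=x_1,\qquad Y=tx_2+\varsigma x_3,\qquad W=\varsigma x_2-tx_3.$$

In these coordinates, $x_2=tY+\varsigma W$ and

$$Mx=\big(-\beta x_2,\ t(\beta X+sx_2),\ \varsigma(\beta X+sx_2)\big).$$

Choose

$$c=(0,0,1/t),\qquad\mathcal C=\{W=0\},\qquad g=[Y-1]_+/t.$$

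Use the subgradient $\xi=(0,1/t,0)$ where $Y\ge1$, and $\xi=0$ elsewhere. At a solution, the first coordinate of the inclusion $0\in Ax$ forces $Y=0$, and the second then forces $X=0$. Thus $EP(f,\mathcal C)=\{0\}$.

We compute one iteration $u\mapsto v\mapsto u^+$ from a point $u=(X,Y,W)$ of

$$\Omega=\{|X|\le2,\ \ -2\le Y\le1+\beta^2t,\ \ |W|\le\beta^2t\}.$$

Here $x_2=O(t)$, and

$$y:=u-Ku=\big(X+\beta x_2,\ \ Y-\beta tX+O(t^2),\ \ -1/t+O(1)\big). \tag{21}$$

Therefore $v=(y_X,\min\{y_Y,1\},0)$. Put $p=M(u-v)$ and $\zeta=y-\xi-v$. The point $u^+$ minimizes

$$g(z)+\tfrac12\|z-y-p\|^2\quad\text{subject to}\quad\langle\zeta,z-v\rangle\le0. \tag{22}$$

*Free step: $y_Y<1$.* The constraint in (22) is $W\ge0$, and the problem separates by coordinates. Moreover, $y+p=u-Kv$, and its second coordinate is $y_Y+O(t^2)$. Hence

$$u^+=(X+\beta tY,\ Y-\beta tX,\ 0)+O(t^2),\qquad Y^+\le1,\qquad W^+=0. \tag{23}$$

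Up to $O(t^2)$, this rotates $(X,Y)$ through the angle $\beta t$.

*Contact step: $y_Y\ge1$.* By (21), $Y=1+O(t)$ and $X\le\beta+O(t)$. It follows that

$$u-v=\big(-\beta(t+W)+O(t^2),\ O(t),\ W\big),\qquad p=(-\beta W,\ 0,\ -2q)+O(t^2),$$

where $2q=\beta^2t+(\beta^2-s)W$. Since $|\beta^2-s|\le\frac12$, we have

$$\tfrac14\beta^2t\le q\le\tfrac34\beta^2t.$$

Also $\zeta=-t^{-1}\big((0,1,1)+O(t)\big)$. The projection of $p$ onto $\zeta^\perp$ is thus

$$e=(-\beta W,\ q,\ -q)+O(t^2).$$

For small $t$, the point $z=v+e$ has second coordinate greater than $1$, so $\nabla g(z)=\xi$. The constraint in (22) is active at $z$, and the gradient of the objective there is

$$\xi+z-y-p=-\Big(1+\frac{\langle p,\zeta\rangle}{\|\zeta\|^2}\Big)\zeta=-\big(1+O(t^2)\big)\zeta.$$

Hence $z$ solves (22), and

$$u^+=(X+\beta t,\ 1+q,\ -q)+O(t^2)\in\Omega. \tag{24}$$

By (21) and (24), the next step is again a contact step whenever $X^+\le\beta/5$.

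Now fix $t$ sufficiently small and start at $u_0=(-1,1,0)$. The first step is a contact step. Each contact step increases $X$ by at least $\beta t/2$ and requires $X\le\beta+O(t)$. Therefore every string of contact steps ends, and it ends at a point with

$$\beta/5<X\le\beta+O(t),\qquad1<Y\le1+\beta^2t.$$

At this point, $r=\sqrt{X^2+Y^2}$ lies between $\sqrt{1+\beta^2/25}$ and $3/2$.

Put $J=\lceil2\pi/(\beta t)\rceil$. During at most $J$ subsequent free steps, (23) shows by induction that $(X,Y)$ stays within $O(t)$ of an exact rotation on the circle of radius $r$. In particular, the iterates stay in $\Omega$ and have norm greater than $1$. If all $J$ steps were free, one of them would produce $Y\ge r-O(t)>1$, contradicting (23).

So a new string of contact steps begins in $\Omega$, and the argument repeats. All iterates lie in $\Omega$ and have norm at least $1$, which gives $1\le\|u_n\|\le3$. $\square$

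**Remark 3.** A wrong half-space can be worse than no second minimization. In the scaled Example 2, suppose that $s>2\beta^2$. This holds for small $\lambda$ whenever the original $s$ is positive. Setting $u_{n+1}=v_n$ gives

$$X^+=X+\beta tY,\qquad Y^+=\operatorname{prox}_g\big(Y-(s-2\beta^2)t^2Y-\beta t(2X^+-X)\big).$$

This is Condat's primal–dual method with unit stepsizes. It converges to the solution by [17, Theorem 3.1], because $1-\beta^2t^2>\frac12(s-2\beta^2)t^2$.

## 5. Application to Affine Problems

Let $M$ be a real $d\times d$ matrix that is monotone, meaning $\langle Mx,x\rangle\ge0$ for all $x$. Consider all problems (2) with $Kx=Mx+c$ for which (A2) and (A3) hold. We call $M$ *safe* if there is $\bar\lambda>0$ such that, on each of these problems, every run with $\lambda_0\le\bar\lambda$ and nonincreasing $\{\epsilon_n\}$ converges to a solution. The zero matrix is safe by Theorem 1.

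**Theorem 3.** *Let $M\ne0$ be monotone, and let $Z=\ker(M+M^\top)$. Then $M$ is safe if and only if*

$$MZ=\{0\}\qquad\text{or}\qquad\dim Z\le1. \tag{25}$$

*More precisely:*

(i) *If (25) holds, one may take $\bar\lambda=10^{-4}\gamma/\|M\|^2$, where $\gamma$ is the least positive eigenvalue of $\frac12(M+M^\top)$.*

(ii) *If (25) fails, then for every $\mu\in(0,1)$ and $0<\lambda_0\le\min\{\mu,\frac12\}/\|M\|$ there is a problem with matrix $M$ and unique solution $0$ on which some run satisfies $1\le\|u_n\|\le3$ for all $n$.*

**Proof.** Put $L=\|M\|$. Note that $M^\top z=-Mz$ for $z\in Z$.

(i) Condition (25) and $M\ne0$ imply $M+M^\top\ne0$, so $\gamma$ exists. Let $P$ be the orthogonal projection onto $Z^\perp$. Then $\langle Mx,x\rangle\ge\gamma\|Px\|^2$. If $\dim Z\le1$, this gives (14), and Theorem 2 applies.

If $MZ=\{0\}$, then $M=PMP$, so $K$ is cocoercive with $\nu=\gamma/L^2$. With $x=x_1-x_3$ and $w=x_2-x_3$, we also have

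$$\langle M(x-w),w\rangle\le L\|Px\|\|Pw\|-\gamma\|Pw\|^2\le\frac{L^2}{4\gamma^2}\langle Mx,x\rangle.$$

Thus $K$ is angle-bounded, and Theorem 1 applies.

(ii) For a subspace $V$, write $M_V=P_VM|_V$, where $P_V$ is the orthogonal projection. We first find a $V$ for which $M_V$ is covered by one of the examples.

Suppose that $\langle Mh_1,h_2\rangle\ne0$ for some $h_1,h_2\in Z$. These vectors span a plane $V$ on which $M_V$ is skew-symmetric and nonzero. Example 1 applies with $m$ purely imaginary.

Otherwise $MZ\perp Z$. Choose orthonormal eigenvectors $h_1,h_3\in Z$ of the quadratic form $\|Mz\|^2$ on $Z$, with $\beta:=\|Mh_1\|>0$. Put $h_2=Mh_1/\beta$. Then $h_1,h_2,h_3$ are orthonormal, and $Mh_3$ is orthogonal to all three. Furthermore,

$$\langle Mh_2,h_1\rangle=-\beta,\qquad\langle Mh_2,h_3\rangle=-\langle h_2,Mh_3\rangle=0.$$

On their span $V$, the matrix of $M_V$ is (20) with $s=\langle Mh_2,h_2\rangle$. Example 2 applies.

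In either case $\|M_V\|\le L$, so (19) holds. We obtain data $c\in V$, $g_V$, $\mathcal C_V$ with unique solution $0$, and a run $(u_n,v_n,\xi_n)$ with $1\le\|u_n\|\le3$ and $\{v_n\}$ bounded. To extend them to $\mathbb R^d$, let $\Pi=I-P_V$, choose $\Lambda>\sup_n(\|Mu_n\|+\|Mv_n\|)$, and set

$$\mathcal C=\mathcal C_V+V^\perp,\qquad g(x)=g_V(P_Vx)+\Lambda\|\Pi x\|.$$

The first minimization in (3) splits over $V$ and $V^\perp$. By the choice of $\Lambda$, its minimizer is $v_n$. The vector $\xi_n-\Pi Mu_n$ belongs to $\partial g(v_n)$. With this subgradient, the normal vector of $\mathcal H_n$ is the same as in $V$. The second minimization then splits too, and its minimizer is $u_{n+1}$. The stepsize is constant by Remark 1, so the same sequence is a run in $\mathbb R^d$.

It remains to identify the solutions. For $x\in\mathcal C$, we have $f(0,x)\ge\Lambda\|\Pi x\|$, so $0$ is a solution. If $x$ is any solution, monotonicity gives $f(0,x)\le-f(x,0)\le0$. Hence $x\in V$. It then solves the problem in $V$, so $x=0$. $\square$

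**Remark 4.** In Example 1, let $\operatorname{Re}m=\gamma>0$. Then $K$ is strongly monotone, angle-bounded and cocoercive with $\nu=\gamma/L^2$. The condition $|1-\lambda m|\ge1$ means $\lambda\ge2\gamma/L^2$, which is compatible with (19) when $\gamma/L$ is small. Thus the stepsize bounds in Theorems 1 and 2 are optimal up to absolute constants.

## 6. Applications to Standard Models

**Corollary 1.** *Let $\varphi:\mathcal H\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $g$ satisfy (A2), and suppose that $\varphi+g$ attains its minimum on $\mathcal C$. Take $K=\nabla\varphi$, $\lambda_0\le1/(200L)$ and nonincreasing $\{\epsilon_n\}$. Then every run converges weakly to a minimizer.*

**Proof.** The gradient is angle-bounded with $\kappa=1$, and it is $(1/L)$-cocoercive by the Baillon–Haddad theorem [15]. Apply Theorem 1. $\square$

**Corollary 2.** *Consider on $\mathbb R^d$ a solvable Nash–Cournot problem with*

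$$f(x,y)=\langle B_1x+B_2y+c,y-x\rangle+\psi(y)-\psi(x),$$

*where $\psi$ is finite and convex, and $B_2$ and $B_1-B_2\ne0$ are symmetric and positive semidefinite. If $\lambda_0\le1/(200\|B_1-B_2\|)$ and $\{\epsilon_n\}$ is nonincreasing, then every run converges to a solution.*

**Proof.** This is (2) with $Kx=(B_1-B_2)x+c$ and $g(x)=\psi(x)+\langle B_2x,x\rangle$. Apply Corollary 1. $\square$

This covers Example 2 of [1] with any finite convex cost added.

**Corollary 3.** *Let $S$ be a symmetric positive definite $k\times k$ matrix and $B$ a nonzero $l\times k$ matrix. The saddle point matrix*

$$M=\begin{pmatrix}S&B^\top\\-B&0\end{pmatrix}$$

*is safe if and only if $l=1$. As in the definition of safety, $g$ and $\mathcal C$ may couple the two blocks of variables.*

**Proof.** Here $Z=\{0\}\times\mathbb R^l$ and $MZ\ne\{0\}$. Apply Theorem 3. $\square$

**Discussion on the Results:**

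(1) For nonsmooth bifunctions, condition (4) belongs in the statement of the method. A small stepsize and the least-norm subgradient do not replace it.

(2) For matrices, $MZ=\{0\}$ is the familiar cocoercivity condition, under which one-step projection methods converge [18]. The alternative $\dim Z\le1$ is of a different nature, since it admits matrices that are not cocoercive.

(3) Our convergence theorems cover monotone bifunctions of the form (2), not all pseudomonotone bifunctions of Lipschitz type. We do not know whether Theorem 1 holds for every cocoercive $K$, or for tolerances that are merely summable. The constants $1/200$ and $10^{-4}$ have not been optimized.

## References

1. Bantaojai, T.; Pakkaranang, N.; ur Rehman, H.; Kumam, P.; Kumam, W. Convergence analysis of self-adaptive inertial extra-gradient method for solving a family of pseudomonotone equilibrium problems with application. *Symmetry* **2020**, *12*, 1332.
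2. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
3. Tran, D.Q.; Muu, L.D.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
4. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
5. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
6. Hieu, D.V. Halpern subgradient extragradient method extended to equilibrium problems. *RACSAM* **2017**, *111*, 823–840.
7. Hieu, D.V.; Quy, P.K.; Vy, L.V. Explicit iterative algorithms for solving equilibrium problems. *Calcolo* **2019**, *56*.
8. Vinh, N.T.; Muu, L.D. Inertial extragradient algorithms for solving equilibrium problems. *Acta Math. Vietnam.* **2019**, *44*, 639–663.
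9. Yang, J.; Liu, H. The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. *Optim. Lett.* **2020**, *14*, 1803–1816.
10. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
11. Solodov, M.V.; Svaiter, B.F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **1999**, *7*, 323–345.
12. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
13. Brézis, H. *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*; North-Holland: Amsterdam, 1973.
14. Brézis, H.; Browder, F.E. Nonlinear integral equations and systems of Hammerstein type. *Adv. Math.* **1975**, *18*, 115–147.
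15. Baillon, J.-B.; Haddad, G. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* **1977**, *26*, 137–150.
16. Nochetto, R.H.; Savaré, G.; Verdi, C. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* **2000**, *53*, 525–589.
17. Condat, L. A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* **2013**, *158*, 460–479.
18. Zhu, D.L.; Marcotte, P. Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities. *SIAM J. Optim.* **1996**, *6*, 714–726.
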